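# ON PRIMAL CHARACTERIZATIONS OF FENCHEL DUALITY FOR INFINITE FAMILIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the strong Fenchel duality of Li and Ng, for an infinite family of convex functions on a Banach space $X$, can be recognized from the primal problem. For countable systems of linear equations on a separable space, this is possible exactly when $X$ contains no complemented copy of $\ell_1$. If a separable $X$ contains one, the duality property is $\mathbf\Pi^1_2$-complete. Hence no condition of the form "some certificate passes all tests", with Borel tests, is equivalent to it. There is then also a system whose multipliers always exist but cannot be chosen as a weak\* Borel function of the objective. If $X$ contains none, the duality is equivalent to a calmness condition. We prove this for every convex family such that the domain of its sum has an interior point or has a closure that is finite dimensional modulo a closed subspace. In a Hilbert space, exact KKT conditions for infinitely many linear equations are shown to be equivalent to an error bound measured by Hilbert–Schmidt ellipsoids.

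**Key words.** Fenchel duality, infinite sums, calmness, error bound, KKT conditions, projective sets.

**AMS subject classifications.** Primary, 90C46, 90C34; Secondary, 46B20, 03E15.

## 1. Introduction

For proper lower semicontinuous convex functions $f_1,\dots,f_n$ on a Banach space $X$ and $x^*\in X^*$, Fenchel duality is the formula

$$\inf_{x\in X}\Big\{\sum_i f_i(x)-\langle x^*,x\rangle\Big\}=\max\Big\{-\sum_i f_i^*(x_i^*):\ \sum_i x_i^*=x^*\Big\}.\tag{1.1}$$

Its exact range of validity is classical. If the infimum $\mu$ is finite, then (1.1) holds if and only if the problem is calm, that is, for some $M$,

$$\sum_i f_i(x+u_i)-\langle x^*,x\rangle\ge\mu-M\max_i\|u_i\|\quad\text{for all }x,u_1,\dots,u_n\in X\tag{1.2}$$

(Rockafellar [15]; see also [19]). For indicator functions of finitely many closed subspaces, the validity of (1.1) for all $x^*$ amounts to a linear error bound (cf. [2, Theorem 5.19]). Neither criterion mentions a dual solution.

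Li and Ng [11] extended (1.1) to infinite families, with $\sum_i x_i^*$ understood as an unconditional weak\* sum. Its validity for every $x^*$ is called *strong Fenchel duality*. They found several equivalent forms of it, each asserting the existence of a weak\* summable family. They also gave sufficient conditions based on continuity or finite dimensionality. Related calculus and duality for infinite sums appear in [7, 8, 9, 12, 18, 20]. The question we address is whether strong Fenchel duality has a necessary and sufficient primal condition comparable to (1.2).

The answer depends on the space.

1. **If $X$ has no complemented copy of $\ell_1$**, strong Fenchel duality is equivalent to a calmness condition whose constant vanishes on the tail of the family (Theorem 3.3). We prove this when the domain of the sum has an interior point, or when its closure is finite dimensional modulo a closed subspace. The second case includes all systems of linear equations.

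2. **If $X$ is separable and has such a copy**, no criterion of this logical form exists, even for countably many linear equations. Moreover, multipliers can exist for every objective with finite optimal value although no Borel rule produces them (Theorem 4.1).

3. **For a single objective and countably many linear inequalities**, (1.2) has no coanalytic analogue in any separable infinite dimensional space (Theorem 4.3).

In section 5 we obtain the exact condition for the KKT rule under infinitely many equality constraints in reflexive and Hilbert spaces. The closest results known to us concern other kinds of expansions: absolutely summable ones [5], weighted square summable ones [14], and unconditional ones with linear coefficient functionals [17]. An earlier example from analysis of a set complete at the second projective level is due to Becker [3].

One case is left open. Without the assumptions on the domain in item 1, we characterize strong Fenchel duality only when the multipliers are also required to obey a uniform bound on bounded sets.

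## 2. Preliminaries

Throughout, $X$ is a real Banach space, $\mathbb B$ and $\mathbb B^*$ are the closed unit balls of $X$ and $X^*$, and $\Gamma(X)$ is the class of proper lower semicontinuous convex functions on $X$. The index set $I$ is infinite, and sums over $I$ are limits along its finite subsets. As in [11], we assume

$$\{f,f_i:i\in I\}\subseteq\Gamma(X),\qquad f(x)=\sum_{i\in I}f_i(x)\quad\text{for all }x\in X.\tag{2.1}$$

The sum converges absolutely on $\operatorname{dom}f$. For a family $u=(u_i)$ and $J\subseteq I$, we write $u_J$ for the family equal to $u$ on $J$ and to $0$ elsewhere. Similarly, $z1_J$ equals $z$ on $J$ and $0$ elsewhere.

By the closed graph theorem, a family $g=(g_i)$ in $X^*$ is weak\* summable if and only if

$$\|g\|:=\sup_{z\in\mathbb B}\sum_{i\in I}|\langle g_i,z\rangle|<\infty .$$

These families form a Banach space $W$. The weak\* sum of $g$ is denoted by $\Sigma g$, and $\|\Sigma g\|\le\|g\|$. By Young's inequality, $\Phi(g):=\sum_i f_i^*(g_i)$ exists in $\mathbb R\cup\{+\infty\}$ and

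$$f^*(\Sigma g)\le\Phi(g).\tag{2.2}$$

We call $g\in W$ a *multiplier* for $x^*\in\operatorname{dom}f^*$ if $\Sigma g=x^*$ and $\Phi(g)=f^*(x^*)$. Strong Fenchel duality means that every $x^*\in\operatorname{dom}f^*$ has a multiplier. By [11, Theorem 3.2], this is the identity $\operatorname{epi}f^*=\sum_i^*\operatorname{epi}f_i^*$.

The following lemma is a form of the Bessaga–Pełczyński theorems.

**Lemma 2.1.** *If $X$ has no complemented copy of $\ell_1$, then $\|g_{I\setminus F}\|\to0$ along the finite sets $F\subseteq I$, for every $g\in W$.*

*Proof.* Otherwise there are disjoint finite sets $F_n$ and signs such that the vectors $y_n^*=\sum_{i\in F_n}\pm g_i$ are bounded away from $0$. All finite signed sums of the $y_n^*$ have norm at most $\|g\|$. Thus $\sum y_n^*$ is weakly unconditionally Cauchy and does not converge in norm. By [4, Chapter V], $X^*$ contains $c_0$, and hence $X$ contains a complemented copy of $\ell_1$. □

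Let $U$ be the space of families $u=(u_i)$ in $X$ that take a constant value $u_\infty$ outside some finite set. Define a norm on $U$ by

$$\nu(u)=\inf\Big\{\sum_{k=1}^m\|z_k\|:\ u_i\in[-z_1,z_1]+\dots+[-z_m,z_m]\ \text{ for all }i\Big\}.$$

It measures the smallest zonotope containing all the $u_i$, and is a projective tensor norm. From the definition,

$$\sum_i|\langle g_i,u_i\rangle|\le\|g\|\,\nu(u),\qquad \nu\big((\theta_iz)_i\big)\le\|z\|\ \text{ if all }|\theta_i|\le1.\tag{2.3}$$

In particular, on families supported in a fixed finite set, the norm of $W$ is dual to $\nu$.

For descriptive set theory we follow [10]. A $\mathbf\Sigma^1_2$ set is a projection of a coanalytic set, and a $\mathbf\Pi^1_2$ set is the complement of a $\mathbf\Sigma^1_2$ set. A $\mathbf\Pi^1_2$ set is *complete* if every $\mathbf\Pi^1_2$ subset of $2^{\mathbb N}$ is its preimage under a continuous map. Such a set is not $\mathbf\Sigma^1_2$ [10, §37].

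Let $\mathbb S$ be the set of finite binary strings. Let $\Omega$ be the set of pairs $\tau=(b,c)$, where $b=b(\tau)\in\mathbb S$ and $c$ is a string of natural numbers of the same length $|\tau|$. Both sets are ordered by extension. A *tree* in $\Omega$ is a subset $T$ closed under initial segments. It is *total* if for each $y\in2^{\mathbb N}$ there is $z\in\mathbb N^{\mathbb N}$ with $(y|n,z|n)\in T$ for all $n$. A map $y\mapsto z$ with this property is a *selector*. We call $T$ *full* if $b(T)=\mathbb S$.

**Lemma 2.2** (cf. [10, §§18, 25, 35, 37]).

(i) *For each $\mathbf\Pi^1_2$ set $P\subseteq2^{\mathbb N}$ there are full trees $T_e$, depending continuously on $e\in2^{\mathbb N}$, such that $e\in P$ if and only if $T_e$ is total.*

(ii) *Every total tree has a universally measurable selector.*

(iii) *Some full total tree has no Borel selector.*

Apart from fullness, (i) is the tree normal form and (ii) is the Jankov–von Neumann theorem. For (iii), take two disjoint coanalytic sets that no Borel set separates, and join at the root trees representing their complements. A Borel selector would separate the two sets.

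To make a tree full, double every entry of its second coordinates. Then add the root and all $(b,c)$ for which the first entry of $c$ is odd and at least the length of $b$. The added nodes carry no infinite branch.

## 3. Strong Fenchel Duality and its Primal Characterization

For $x^*\in\operatorname{dom}f^*$, define the value function

$$p(u)=\inf\Big\{\sum_{i\in I}f_i(x+u_i)-\langle x^*,x\rangle:\ x+u_\infty\in\operatorname{dom}f\Big\},\qquad u\in U.$$

It is convex and $p(0)=-f^*(x^*)$. We say that the family is *tightly calm at $x^*$ with constant $M$* if for every $\epsilon>0$ there is a finite $F\subseteq I$ such that

$$p(u)\ge p(0)-M\,\nu(u_F)-\epsilon\,\nu(u_{I\setminus F})\quad\text{for all }u\in U.\tag{3.1}$$

Replacing each $f_i$ by $f_i(\cdot+v)-f_i(v)$, where $v\in\operatorname{dom}f$, changes neither the multipliers nor tight calmness. In this section we therefore assume $f_i(0)=0$ for all $i$. Then $f_i^*\ge0$, so $\Phi$ is convex and lower semicontinuous on $W$. The support function $\sigma$ of $\operatorname{dom}f$ is nonnegative, and

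$$f^*(x^*+r)\le f^*(x^*)+\sigma(r).\tag{3.2}$$

Put

$$E_M=\{(\Sigma g,\alpha):\ g\in W,\ \|g\|\le M,\ \Phi(g)\le\alpha\}.$$

This is a convex subset of $\operatorname{epi}f^*$. By (2.2), $x^*$ has a multiplier of norm at most $M$ exactly when $(x^*,f^*(x^*))\in E_M$. We give $X^*\times\mathbb R$ the norm $\|x^*\|+|\alpha|$.

**Lemma 3.1.** *Suppose that the family is tightly calm at $x^*$ with constant $M$. Let $s=(x^*,\alpha)\in\operatorname{epi}f^*$ and $\eta>0$. Then there is $d=(r,\beta)$ such that*

$$\|r\|\le\eta,\qquad\sigma(r)\le\beta\le\eta,\qquad s-d\in E_{M+1},\qquad s+d\in\operatorname{epi}f^*.$$

*Proof.* Choose $0<\epsilon\le\min\{1,\eta\}$ so that $f^*\ge f^*(x^*)-\eta$ on $x^*+\epsilon\mathbb B^*$, and take $F$ as in (3.1). The Hahn–Banach sandwich theorem gives a linear functional $\Lambda$ on $U$ with

$$|\Lambda(u)|\le M\nu(u_F)+\epsilon\nu(u_{I\setminus F}),\qquad\Lambda(u)\le p(u)-p(0).\tag{3.3}$$

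Define $\langle g_i,z\rangle=\Lambda(z1_{\{i\}})$. Testing (3.3) on finitely supported families with values $\pm z$ gives $\|g\|\le M+\epsilon$.

Since $p(z1_I)-p(0)=\langle x^*,z\rangle$ for all $z$, we have $\Lambda(z1_I)=\langle x^*,z\rangle$. Thus $r:=x^*-\Sigma g$ satisfies

$$\langle r,z\rangle=\lim_J\Lambda(z1_{I\setminus J}),$$

where $J$ runs over the finite subsets of $I$. Hence $\|r\|\le\epsilon$.

Let $v\in\operatorname{dom}f$ and let $J$ be finite. Apply the second inequality of (3.3) to a family equal to $v$ outside $J$, and take $x=0$ in the definition of $p$. Maximizing over the values of the family on $J$ gives

$$\sum_{i\in J}f_i^*(g_i)+\Lambda(v1_{I\setminus J})-\sum_{i\notin J}f_i(v)\le f^*(x^*).$$

Pass to the limit in $J$ and take the supremum over $v$. This yields $\Phi(g)+\sigma(r)\le f^*(x^*)$.

Set $\beta=f^*(x^*)-\Phi(g)$. Then $\sigma(r)\le\beta$, and $\beta\le\eta$ by (2.2) and the choice of $\epsilon$. The two inclusions follow from the definition of $E_{M+1}$ and from (3.2). □

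The next lemma is the iteration used in the open mapping theorem.

**Lemma 3.2.** *Let $D\subseteq X^*\times\mathbb R$ be bounded. If every point of $D$ is the midpoint of a point of $E_M$ and a point of $D$, then $D\subseteq E_M$.*

*Proof.* Given $s_0\in D$, choose successively $s_n\in D$, $g^n$ and $\alpha_n$ with

$$2s_n=(\Sigma g^n,\alpha_n)+s_{n+1},\qquad\|g^n\|\le M,\qquad\Phi(g^n)\le\alpha_n.$$

Put $g=\sum_{n\ge0}2^{-n-1}g^n$ and $\alpha=\sum_{n\ge0}2^{-n-1}\alpha_n$. Telescoping gives $s_0=(\Sigma g,\alpha)$. Also $\|g\|\le M$, and $\Phi(g)\le\alpha$ by convexity and lower semicontinuity. □

**Theorem 3.3.** *Assume (2.1), and suppose that $X$ has no complemented copy of $\ell_1$. Consider the statements*

(i) *strong Fenchel duality holds;*

(ii) *the family is tightly calm at every $x^*\in\operatorname{dom}f^*$.*

*Then* (i) *implies* (ii). *The two are equivalent under either of the following assumptions:*

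(C1) *$\operatorname{dom}f$ has an interior point;*

(C2) *$\overline{\operatorname{dom}f}=C+Y$, where $C$ is a finite dimensional convex set and $Y$ is a closed subspace.*

*With no assumption on $\operatorname{dom}f$, the following are equivalent:*

(i′) *for each $c$, the points of $\{x^*:\|x^*\|\le c,\ f^*(x^*)\le c\}$ have multipliers of uniformly bounded norm;*

(ii′) *for each $c$, the family is tightly calm at these points with a common constant.*

*Proof.* [(i) ⇒ (ii) and (i′) ⇒ (ii′)] Let $g$ be a multiplier for $x^*$. By Young's inequality and (2.3),

$$p(u)\ge p(0)+\sum_i\langle g_i,u_i\rangle\ge p(0)-\|g\|\,\nu(u_F)-\|g_{I\setminus F}\|\,\nu(u_{I\setminus F}).$$

Lemma 2.1 now gives (3.1) with $M=\|g\|$.

[(ii′) ⇒ (i′)] Let $D=\{s\in\operatorname{epi}f^*:\|s\|<c\}$, and let $M$ be the common constant. Given $s\in D$, apply Lemma 3.1 with $\eta$ so small that $s\pm d\in D$. Lemma 3.2 gives $D\subseteq E_{M+1}$. Since $c$ is arbitrary and $f^*\ge0$, (i′) follows.

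[(ii) ⇒ (i) under (C1)] We may assume $0\in\operatorname{int}\operatorname{dom}f$. The lower semicontinuous convex function $\sum_i\max\{f_i,0\}$ is finite on $\operatorname{dom}f$. It is therefore bounded by some $c_0$ on a ball $\delta\mathbb B$. Summing the inequalities

$$\max\{\langle g_i,\pm z\rangle,0\}\le f_i^*(g_i)+\max\{f_i(\pm z),0\}$$

gives $\delta\|g\|\le2(\Phi(g)+c_0)$ for all $g\in W$.

With $D$ as above, it follows that $D\cap E_M\subseteq E_{M'}$ for every $M$, where $M'=2(c+c_0)/\delta$. The preceding argument thus gives $D\subseteq E_{M'}$, even though the calmness constant may depend on the point.

[(ii) ⇒ (i) under (C2)] Let $Y_1$ be the closed span of $\operatorname{dom}f$. Then $Y\subseteq Y_1$, and $Y_1^\perp$ has finite codimension in $Y^\perp$. Fix $x^*\in\operatorname{dom}f^*$, put $s=(x^*,f^*(x^*))$, and let

$$N=\{d\in Y^\perp\times\mathbb R:\ s\pm td\in\operatorname{epi}f^*\text{ for some }t>0\}.$$

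This subspace contains $Y_1^\perp\times\{0\}$ with finite codimension, so it is closed. Let $G=\operatorname{epi}f^*\cap(s+N)$. The set $G-s$ is absorbing in $N$.

Take $s'\in G$, and let $d=(r,\beta)$ be given by Lemma 3.1 at $s'$. Since $\sigma(r)<\infty$, we have $r\in Y^\perp$. Also $s=ts'+(1-t)s''$ for some $t\in(0,1)$ and $s''\in G$, whence $s\pm td\in\operatorname{epi}f^*$. Thus $d\in N$. Letting $\eta\to0$, we conclude that

$$G\subseteq\bigcup_{M\in\mathbb N}H_M,\qquad H_M:=\overline{E_M\cap(s+N)}.$$

By Baire's theorem, some $H_M$ has an interior point $s+d_0$ relative to $s+N$. Enlarge $M$ so that $H_M$ also contains $s-td_0$ for some $t>0$. By convexity, $H_M$ then contains an open ball $D$ of $s+N$ centered at $s$.

For $s'\in D$, choose $e\in E_M\cap(s+N)$ so close to $s'$ that $2s'-e\in D$. Lemma 3.2 gives $s\in E_M$, so $x^*$ has a multiplier. □

**Remark 3.1.** The assumption on $X$ was used only for necessity. Condition (C2) covers all families on $\mathbb R^n$, all densely defined sums, and all systems of linear equations.

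For equations, let $L_i$ be closed subspaces of $X$, and put $L=\bigcap_iL_i$ and $f_i=\delta_{L_i}$. A multiplier for $x^*\in L^\perp$ is then a family $g\in W$ with $g_i\in L_i^\perp$ and $\Sigma g=x^*$. Define

$$K=\{\Sigma g:\ g\text{ finitely supported},\ g_i\in L_i^\perp,\ \|g\|\le1\}.\tag{3.4}$$

**Lemma 3.4.** *If $X$ has no complemented copy of $\ell_1$, then $\{\delta_{L_i}\}$ has strong Fenchel duality if and only if $\mathbb B^*\cap L^\perp\subseteq\kappa\overline K$ for some $\kappa$, the closure being taken in norm.*

*Proof.* Duality says that $\Sigma$ maps the Banach space $W_0=\{g\in W:g_i\in L_i^\perp\}$ onto $L^\perp$. The open mapping theorem and Lemma 2.1 then give the inclusion. For the converse, apply Lemma 3.2 to $D=\{(x^*,0):x^*\in L^\perp,\ \|x^*\|<1\}$. □

## 4. Limits of Primal Characterization

In this section $X$ is separable and $I$ is countable. With the weak\* topology on each factor, $(\mathbb B^*)^I$ is compact and metrizable. A *test criterion* for $a=(a_i)\in(\mathbb B^*)^I$ is a statement

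$$\exists\,\xi\in Z_1\ \ \forall\,\omega\in Z_2:\quad(a,\xi,\omega)\in R,\tag{4.1}$$

where $Z_1,Z_2$ are standard Borel spaces and $R$ is Borel.

The certificate $\xi$ may be a constant, a Slater point or a sequence of weights. The test $\omega$ may be a point, a functional or a sequence of perturbations. The sets described by test criteria are exactly the $\mathbf\Sigma^1_2$ sets, so countable conjunctions and disjunctions of such criteria are again of this form.

### 4.1. Equality type

Let $\mathcal S(X)$ be the set of $a\in(\mathbb B^*)^I$ for which $\{\delta_{\ker a_i}\}$ has strong Fenchel duality, and put $L_a=\bigcap_i\ker a_i$. A *Borel multiplier rule* assigns to each $x^*\in L_a^\perp$ a multiplier $(\lambda_i(x^*)a_i)_i$, where each $\lambda_i$ is weak\* Borel.

**Theorem 4.1.** *For a separable Banach space $X$, the following statements are equivalent:*

(i) *$X$ has no complemented copy of $\ell_1$.*

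(ii) *$\mathcal S(X)$ is coanalytic.*

(iii) *$\mathcal S(X)$ is described by a test criterion.*

(iv) *Every $a\in\mathcal S(X)$ has a Borel multiplier rule.*

*If they fail, then $\mathcal S(X)$ is $\mathbf\Pi^1_2$-complete.*

The main step is a construction in $\ell_1$. It uses antichain norms, which are familiar from Banach spaces built on trees. Let $\mathcal A$ and $\mathcal B$ be the sets of nonempty finite antichains of $\mathbb S$ and $\Omega$, respectively. For $\alpha:\mathbb S\to\mathbb R$ and $\lambda:\Omega\to\mathbb R$, put

$$\|\alpha\|_{\rm ac}=\sup_{A\in\mathcal A}\sum_{b\in A}|\alpha_b|,\qquad\|\lambda\|_{\rm ac}=\sup_{B\in\mathcal B}\sum_{\tau\in B}|\lambda_\tau|.$$

We realize $\ell_1$ as $\ell_1(\mathcal A\sqcup\mathcal B)$, with dual $\ell_\infty(\mathcal A)\times\ell_\infty(\mathcal B)$. On this space the norm of $g\in W$ is the supremum over the coordinates $\gamma$ of $\sum_i|g_i(\gamma)|$.

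For a full tree $T$, define a system $a^T$ indexed by $\Omega\sqcup\mathcal B$ as follows:

- For $\tau\in T$, the functional $a_\tau$ equals $1$ at those $A\in\mathcal A$ containing $b(\tau)$ and at those $B\in\mathcal B$ containing $\tau$. It equals $0$ elsewhere.
- For $\tau\in\Omega\setminus T$, we put $a_\tau=0$.
- For $B\in\mathcal B$, the functional $a_B$ is the coordinate functional at $B$.

The map $T\mapsto a^T$ is continuous.

**Lemma 4.2.** *The subspace $L_{a^T}$ is the same for all full trees $T$. The system $a^T$ has strong Fenchel duality if and only if $T$ is total. If it has a Borel multiplier rule, then $T$ has a Borel selector.*

*Proof.* For $\|\alpha\|_{\rm ac}<\infty$, put $\phi_\alpha(A)=\sum_{b\in A}\alpha_b$. The functions $\phi_\alpha$ are exactly the bounded $\phi$ satisfying $\phi(A)=\sum_{b\in A}\phi(\{b\})$, as one sees by splitting an antichain according to signs. They therefore form a weak\* closed subspace $N$ of $\ell_\infty(\mathcal A)$. Since $\phi_\alpha$ is the weak\* sum of the functions $\alpha_b\phi_{1_{\{b\}}}$, the space $N$ is the weak\* closed span of the $\phi_{1_{\{b\}}}$.

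The weak\* closed span of $a^T$ contains $\{0\}\times\ell_\infty(\mathcal B)$. By fullness it also contains every $(\phi_{1_{\{b\}}},0)$. Hence

$$L_{a^T}^\perp=N\times\ell_\infty(\mathcal B),$$

which proves the first assertion.

We claim that $(\phi_\alpha,\psi)$ has a multiplier if and only if there is $\lambda:\Omega\to\mathbb R$, vanishing outside $T$, such that

$$\|\lambda\|_{\rm ac}<\infty,\qquad\sum_{b(\tau)=b}\lambda_\tau=\alpha_b\quad(b\in\mathbb S).\tag{4.2}$$

Given a multiplier, let $\lambda_\tau$ be the coefficient of $a_\tau$ for $\tau\in T$. The coordinates in $\mathcal B$ give the bound, and the coordinates $\{b\}\in\mathcal A$ give the equations.

Conversely, assume (4.2). Give $a_\tau$ the coefficient $\lambda_\tau$, and give $a_B$ the coefficient $\psi(B)-\sum_{\tau\in B}\lambda_\tau$. For each $A\in\mathcal A$, the set $\{\tau:b(\tau)\in A\}$ is an antichain. So this family has norm at most $2\|\lambda\|_{\rm ac}+\|\psi\|$, and its sum is $(\phi_\alpha,\psi)$. This proves the claim.

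*Suppose that $T$ is total*, and let $\|\alpha\|_{\rm ac}<\infty$. Let $w(b)$ be the antichain norm of the restriction of $\alpha$ to $b$ and its extensions. Then

$$w(b)\ge|\alpha_b|,\qquad w(b)\ge w(b0)+w(b1).$$

Writing $[b]$ for the cylinder determined by $b$, define a finite Borel measure on $2^{\mathbb N}$ by

$$\mu[\emptyset]=w(\emptyset),\qquad\mu[b0]=w(b0),\qquad\mu[b1]=\mu[b]-w(b0).$$

By induction, $\mu[b]\ge w(b)$. Take a selector $z$ from Lemma 2.2(ii), and let $\tilde\mu$ be the image of $\mu$ under $y\mapsto(y,z(y))$. Put

$$\lambda_\tau=\alpha_{b(\tau)}\,\frac{\tilde\mu[\tau]}{\mu[b(\tau)]},$$

with $\lambda_\tau=0$ if the denominator vanishes. Then $\lambda$ vanishes outside $T$ and satisfies the equations in (4.2). Moreover $|\lambda_\tau|\le\tilde\mu[\tau]$, and the cylinders of an antichain are disjoint. Hence $\|\lambda\|_{\rm ac}\le\|\alpha\|_{\rm ac}$, and strong Fenchel duality holds.

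*Suppose that strong Fenchel duality holds*, and fix $y\in2^{\mathbb N}$. Let $\alpha^y$ be the characteristic function of $\{y|n:n\ge0\}$. Its antichain norm is $1$, so there is $\lambda$ satisfying (4.2) for $\alpha^y$. Say that $\tau$ lies over $y$ if $b(\tau)$ is an initial segment of $y$. For such $\tau$ and $n\ge|\tau|$, put

$$m_n(\tau)=\sum\{|\lambda_{\tau'}|:\ \tau'\text{ extends }\tau,\ b(\tau')=y|n\},\qquad m(\tau)=\limsup_n m_n(\tau).$$

By (4.2), $m\ge1$ at the root.

Let $\tau_1,\tau_2,\dots$ be the immediate successors of $\tau$ lying over $y$. For any choice of levels $n_j$, the nodes occurring in the sums $m_{n_j}(\tau_j)$ together form an antichain. Therefore

$$\sum_j\sup_n m_n(\tau_j)\le\|\lambda\|_{\rm ac}<\infty.$$

Since $m_n(\tau)=\sum_jm_n(\tau_j)$ for $n>|\tau|$, the reverse Fatou lemma gives $m(\tau)\le\sum_jm(\tau_j)$.

Starting at the root, we can thus pass repeatedly to the first successor at which $m>0$. Every such node has an extension in $T$ and so belongs to $T$. This produces a branch of $T$ over $y$. Hence $T$ is total.

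Finally, $y\mapsto(\phi_{\alpha^y},0)$ is weak\* continuous. If $\lambda$ comes from a Borel multiplier rule, then each $m(\tau)$ is Borel in $y$, and the branch just constructed defines a Borel selector. □

*Proof of Theorem 4.1.* [(i) ⇒ (ii)] Let $V_a$ be the rational span of the $a_i$. Let $K_a$ consist of the finite rational combinations $\sum\lambda_ia_i$ with $\|(\lambda_ia_i)_i\|<1$. It has the same norm closure as the set (3.4). We claim that $a\in\mathcal S(X)$ if and only if

$$\exists\,k\in\mathbb N\ \ \forall\,x^*\in\mathbb B^*:\qquad x^*\in\overline{V_a\cap\mathbb B^*}^{\,w^*}\ \Longrightarrow\ x^*\in k\overline{K_a}.\tag{4.3}$$

Necessity follows from Lemma 3.4. Conversely, (4.3) shows that the unit ball of the norm closure $\overline{V_a}$ is weak\* closed. By the Krein–Šmulian theorem, $\overline{V_a}=L_a^\perp$, and Lemma 3.4 applies.

Both memberships in (4.3) are Borel in $(a,x^*)$, since they involve countably many combinations and the norms are weak\* lower semicontinuous. So (4.3) defines a coanalytic set.

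[(ii) ⇒ (iii)] Every coanalytic set is $\mathbf\Sigma^1_2$.

[(i) ⇒ (iv)] By the Bartle–Graves theorem [1], the bounded surjection $\Sigma:W_0\to L_a^\perp$ has a norm continuous right inverse. By Lemma 2.1, $L_a^\perp$ is norm separable. Its norm open subsets are thus countable unions of closed balls, and so are weak\* Borel. The right inverse therefore gives a Borel multiplier rule.

[(iii) ⇒ (i) and (iv) ⇒ (i)] Suppose that (i) fails. Then there is a linear surjection $J:X\to\ell_1$ with $\|J\|\le1$. Consider the system $(J^*a_i^T)_i$. The annihilator of its solution set is $J^*(L_{a^T}^\perp)$. Since $J$ is onto, $(\lambda_iJ^*a_i^T)_i$ has weak\* sum $J^*y^*$ exactly when $(\lambda_ia_i^T)_i$ has weak\* sum $y^*$. So Lemma 4.2 holds for these systems on $X$.

By Lemma 2.2(iii), statement (iv) fails. By Lemma 2.2(i), every $\mathbf\Pi^1_2$ subset of $2^{\mathbb N}$ is a continuous preimage of $\mathcal S(X)$, so (iii) fails.

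It remains to see that $\mathcal S(X)$ is $\mathbf\Pi^1_2$. A system $a$ belongs to it when, for every $x^*\in\mathbb B^*$, either some $x\in L_a$ has $\langle x^*,x\rangle\ne0$ or some $\lambda\in\mathbb R^I$ gives a multiplier for $x^*$. Both alternatives are analytic in $(a,x^*)$. This completes the proof. □

**Remark 4.1.** All the systems of Lemma 4.2 have the same sum function $f$. Allowing a criterion to use $f$, $f^*$ or the distance to the feasible set therefore does not help. Also, pointwise limits of Borel maps are Borel. So for the system in which (iv) fails, no iterative method with weak\* Borel steps converges coefficientwise to a multiplier for every objective in $L_a^\perp$.

### 4.2. Inequality type

Theorem 3.3 assumes calmness at all objectives, whereas (1.2) concerns one objective. The next result shows that the one-objective statement does not extend, even to Hilbert space.

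**Theorem 4.3.** *Let $X$ be separable and infinite dimensional. There are $x^*\in X^*$ and a compact set $\mathcal K\subseteq(\mathbb B^*)^I$ such that, for $f_i=\delta_{\{a_i\le0\}}$:*

(i) *$f^*(x^*)=0$ for every $a\in\mathcal K$;*

(ii) *the set of $a\in\mathcal K$ for which $x^*$ has a multiplier is not coanalytic.*

*Proof.* Take a biorthogonal sequence $(x_k,x_k^*)_{k\ge0}$ with $\|x_k^*\|\le2^{-k-1}$, and put $x^*=\sum_kx_k^*$. Number the finite strings $c$ of natural numbers by a bijection $n(\cdot)$ onto $\{0,1,\dots\}$ that increases along extensions. Write $c^-$ for the predecessor of $c\ne\emptyset$.

Let $T$ be a tree on $\mathbb N$ containing all strings of length one. For $c\neq\emptyset$, define

$$a_c=\sum_{n(c^-)\le k<n(c)}x_k^*\quad\text{if }c\in T,\qquad a_c=0\quad\text{otherwise}.$$

These systems depend continuously on $T$ and form a compact set $\mathcal K$. Since $a_{(j)}\to x^*$ as $j\to\infty$, (i) holds.

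A multiplier for $x^*$ is a weak\* expansion $x^*=\sum_{c\in T\setminus\{\emptyset\}}\lambda_ca_c$ with all $\lambda_c\ge0$. An infinite branch of $T$ gives one by telescoping. Conversely, evaluating such an expansion at $x_k$ gives

$$\sum\{\lambda_c:\ n(c^-)\le k<n(c)\}=1.$$

For $k=0$, this shows that some string of length one has a positive coefficient. Comparing $k=n(c)$ with $k=n(c)-1$ shows that $\lambda_c$ is the sum of the coefficients of the immediate successors of $c$. Following positive coefficients yields an infinite branch.

Thus a multiplier exists exactly when $T$ is ill-founded. The ill-founded trees do not form a coanalytic set [10, §27], and adding all strings of length one does not affect ill-foundedness. This proves (ii). □

## 5. Application to the KKT theory

Let $L_i$ $(i\in I)$ be closed subspaces of $X$, with $I$ of any infinite cardinality, and let $L=\bigcap_iL_i$. For a continuous convex function $h:X\to\mathbb R$, consider

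$$\min\ h(x)\qquad\text{s.t.}\quad x\in L_i\quad(i\in I).\tag{5.1}$$

Fuzzy KKT conditions for this problem follow from [11, Theorem 5.2]. We now determine when exact ones hold. Define the residual

$$\varrho(x)=\sup_{F\text{ finite}}\ \inf\big\{\nu\big((x-m_i)_{i\in F}\big):\ m_i\in L_i\big\},$$

where finite families are extended by zero.

**Theorem 5.1.** *Let $X$ be reflexive. The following statements are equivalent:*

(i) *For every continuous convex $h$ and every solution $\bar x$ of (5.1), there is a norm summable family $g_i\in L_i^\perp$ with $0\in\partial h(\bar x)+\sum_ig_i$.*

(ii) *The family $\{\delta_{L_i}\}$ has strong Fenchel duality.*

(iii) *There is $\kappa$ such that $d(x,L)\le\kappa\varrho(x)$ for all $x\in X$.*

*If $X$ is a Hilbert space, they are also equivalent to:*

(iv) *There is $\kappa$ such that, for every $x\in X$ and every Hilbert–Schmidt operator $S$ on $X$,*

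$$x+S(\mathbb B)\ \text{ meets every }L_i\quad\Longrightarrow\quad d(x,L)\le\kappa\|S\|_{HS}.$$

Here norm summable means that the finite partial sums converge in norm. Absolute convergence is not required.

*Proof.* [(i) ⇔ (ii)] A solution of (5.1) satisfies $0\in\partial h(\bar x)+L^\perp$, so (ii) and Lemma 2.1 give (i). For the converse, take $h=-x^*$ with $x^*\in L^\perp$, and $\bar x=0$.

[(ii) ⇔ (iii)] By (2.3) and the duality of quotient norms, $\varrho$ is the support function of the set $K$ in (3.4). The function $d(\cdot,L)$ is the support function of $\mathbb B^*\cap L^\perp$. So (iii) says that $\mathbb B^*\cap L^\perp\subseteq\kappa\overline K^{\,w^*}$. Since $X$ is reflexive and $K$ is convex, this closure is the norm closure. Lemma 3.4 now applies.

[(iii) ⇒ (iv)] We use the Gaussian proof of the little Grothendieck theorem (cf. [13, §5]). Suppose that $x+S(\mathbb B)$ meets every $L_i$. Then

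$$|\langle x,y\rangle|\le\|S^*y\|\quad\text{for all }y\in\textstyle\bigcup_iL_i^\perp.\tag{5.2}$$

Let $g$ be as in (3.4), and let $\gamma$ be a standard Gaussian vector in the span of the $S^*g_i$. Then

$$\langle\Sigma g,x\rangle\le\sum_i\|S^*g_i\|=\sqrt{\tfrac\pi2}\ \mathbb E\sum_i|\langle g_i,S\gamma\rangle|\le\sqrt{\tfrac\pi2}\ \mathbb E\|S\gamma\|\le\sqrt{\tfrac\pi2}\,\|S\|_{HS}.$$

Hence $\varrho(x)\le\sqrt{\pi/2}\,\|S\|_{HS}$, and (iv) follows.

[(iv) ⇒ (iii)] Let $c>\varrho(x)$. For each finite $F$, choose nonzero vectors $z_k$ with $\sum_k\|z_k\|\le c$ such that $x+\sum_k[-z_k,z_k]$ meets $L_i$ for every $i\in F$. The positive operator

$$Q_F=c\sum_k\frac{z_k\otimes z_k}{\|z_k\|}$$

has trace at most $c^2$. For $i\in F$ and $y\in L_i^\perp$, the Cauchy–Schwarz inequality gives

$$\langle x,y\rangle^2\le\Big(\sum_k|\langle z_k,y\rangle|\Big)^2\le\langle Q_Fy,y\rangle.$$

Let $Q$ be a cluster point of the net $(Q_F)$ in the weak operator topology. It is positive and has trace at most $c^2$. Thus $S=Q^{1/2}$ satisfies $\|S\|_{HS}\le c$ and (5.2).

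By the Hahn–Banach theorem, for each $i$ there is $w_i\in\mathbb B$ with $\langle x,y\rangle=\langle w_i,Sy\rangle$ for all $y\in L_i^\perp$. This means that $x-Sw_i\in L_i$. Now (iv) gives $d(x,L)\le\kappa c$, and (iii) follows on letting $c\downarrow\varrho(x)$. □

**Remark 5.1.** If balls replace the ellipsoids in (iv), one obtains the usual error bound $d(x,L)\le\kappa\sup_id(x,L_i)$, which corresponds to absolutely summable multipliers (cf. [5]). Condition (iv) is strictly weaker, and it can be checked directly in the following example.

Regard the Hardy space $H^2$ as a real Hilbert space, and let $L_i=\{x:x(\zeta_i)=0\}$. Assume that almost every point of the unit circle is a nontangential limit of points $\zeta_i$. Then $L=\{0\}$. The usual error bound fails along $x(\zeta)=\zeta^n$, because $d(x,L_i)=|\zeta_i|^n(1-|\zeta_i|^2)^{1/2}$.

On the other hand, if $x+S(\mathbb B)$ meets every $L_i$ and $(e_k)$ is an orthonormal basis, then

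$$|x(\zeta_i)|^2\le\sum_k|(Se_k)(\zeta_i)|^2\quad\text{for all }i.$$

The $\ell_2$-valued Hardy function $(Se_k)_k$ has nontangential limits in norm almost everywhere. Passing to the boundary and integrating gives $\|x\|\le\|S\|_{HS}$, which is (iv). The resulting multipliers are unconditional expansions in Cauchy kernels. Such kernel expansions are studied directly in [6, 16], and we claim no novelty for their existence.
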